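# One Component and the Rest: A Short Proof That Mixing Makes Universal Rates Uniform

Claude

*Autonomous unpublished manuscript*

## Abstract

Fix the training law of an out-of-distribution (OOD) detector and let the unseen test law range over a family. Anonymous (2027) proved that if a learner attains a rate on every countable mixture of these laws, with constants depending on the mixture, then one pair of constants serves the whole family. We give a shorter proof of the full theorem, with no auxiliary lemma. A single integer, the level of a law, records both constants. If levels were finite but unbounded, we could form a mixture, split off the component indexed by the mixture's own level, and obtain a contradiction from a two-term identity. The argument selects no sample sizes, has no case distinction, and does not need the optimal risk to be affine under countable mixtures, the key step of the original proof. It applies unchanged to unbounded linear criteria, for which the lemma supplying that step is false.

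## 1 Introduction

The training sample of an OOD detector comes from the in-distribution (ID) law alone. Changing the hidden OOD law therefore changes the score that the detector receives, but not the detector. Anonymous (2027) call a family of problems with a common ID law an *observation fiber*. Their main theorem says that, once a fiber is closed under countable mixtures, nothing is gained by letting the constants in a learning rate depend on the hidden law.

Why should this be true? A mixture that gives weight $w$ to a law incurs at least $w$ times the risk under that law, so a mixture of harder and harder laws ought to be harder than any rate allows. Two things stand in the way. A rate bound $C\,r(cn)$ has two free constants, and one of them rescales time. And the error is an excess over the best detector in a class. The best risk can rise under mixing, so the excess on a mixture can vanish while the excess on a component is large.

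**Main result.** We reprove the theorem in full (Theorem 3.1), with one observation for each obstacle. First, the bounds $C\,r(cn)$ can be replaced by one increasing sequence of envelopes. The theorem then says that an integer-valued function is bounded if it is finite. Second, after one component is removed from a countable mixture, *the rest is again a countable mixture*. The assumed rate applies to the rest directly, so we never sum the errors of its components or pass a limit through that sum. Table 1 compares the two proofs.

*Table 1: The hard direction of the theorem. The easy direction is the same convexity bound in both proofs.*

| Task | Anonymous (2027) | This paper |
|---|---|---|
| Cases | consistent and inconsistent learners | none |
| Choosing hard laws | show that each of a sequence of sets of bad times is infinite, extract $n_1<n_2<\cdots$, take a nearly worst law at each time | take $Q_j$ of level above $2j$ |
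| Controlling the optimal risk | countable affinity lemma: concavity for one inequality, Tonelli and dominated convergence for the other | for one two-term mixture, a constant bounded by a null sequence is zero |
| Concluding | compare the mixture with every component, then with every pair $(C,c)$ | compare the mixture with one component |

**Relation to prior work.** The statement and framework are those of Anonymous (2027, Theorem 3.3), whose proof is the only earlier one we know. We keep from it the convexity bound, the mixture with weights $2^{-j}$ of laws that are bad by a factor $4^j$, and the insight that convergence of the learner stops the optimal risk from rising under mixing. A two-term form of that insight, for the ID/OOD proportion, is already in Fang et al. (2022, Condition 1 and Theorem 2). Rates are understood as in Bousquet et al. (2021).

Deducing boundedness from finiteness through a geometric mixture is a standard device for nonnegative concave functions; see, for example, Shirokov (2010, proof of Theorem 1). It does not apply directly here, because the excess is convex in the hidden law. Its background is the uniform boundedness principle (Banach & Steinhaus, 1927), which has a short elementary proof (Sokal, 2011) and a version for rates (Deutsch & Hundal, 2010). Our contribution is the reduction, by levels, to one component and its remainder. The proof invokes none of the cited results.

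## 2 Fibers and rates

**Risks and strong excess.** Let $\mathcal X$ be a separable metric space and $\mathcal H$ a nonempty class of measurable detectors $h:\mathcal X\to\{1,\dots,K+1\}$, where $K+1$ means rejection. The loss $\ell$ takes values in $[0,M]$. Fix an ID law $P$ on $\mathcal X\times\{1,\dots,K\}$. For a hidden law $Q$ on $\mathcal X$, the two risks are

$$R^{\rm in}(h)=\mathbb E_P\,\ell(h(X),Y),\qquad R_Q(h)=\mathbb E_Q\,\ell(h(X),K+1).$$

Their excesses over the class, and the *strong excess*, are

$$a(h)=R^{\rm in}(h)-\inf_{\mathcal H}R^{\rm in},\qquad E_Q(h)=R_Q(h)-\inf_{\mathcal H}R_Q,\qquad \mathcal E_Q(h)=\max\{a(h),E_Q(h)\}.$$

Equivalently, $\mathcal E_Q$ is the largest excess of $(1-\alpha)R^{\rm in}+\alpha R_Q$ over $\alpha\in[0,1]$. Indeed, that excess is at most $(1-\alpha)a+\alpha E_Q$, with equality at $\alpha=0$ and $\alpha=1$.

**Fibers and completions.** A *fiber* is a family $\mathcal C=\{(P,Q):Q\in\mathcal Q\}$ with $\mathcal Q$ nonempty. Let $\sigma\mathcal Q$ consist of all laws $\sum_{j\ge1}w_jQ_j$ with $Q_j\in\mathcal Q$, $w_j\ge0$ and $\sum_jw_j=1$. The corresponding fiber $\sigma\mathcal C$ is the *completion*, and $\mathcal C$ is *mixture-complete* if it equals its completion. The *value* of the fiber is

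$$V(\mathcal C)=\inf_\mu\ \sup_{Q\in\mathcal Q}\ \mathbb E_{h\sim\mu}\,\mathcal E_Q(h),$$

where $\mu$ ranges over laws of random detectors. As in Anonymous (2027), a random detector is jointly measurable in its randomness and its input, so its risks are random variables.

**Learners and rates.** A possibly randomized learner $A$ receives $S_n\sim P^n$ and returns $h_n=A(S_n)$. The law of $h_n$ does not involve $Q$. For $n\ge1$ put

$$e_n(Q)=\mathbb E\,\mathcal E_Q(h_n).$$

A *rate* is a nonincreasing function $r:(0,\infty)\to(0,\infty)$ tending to zero at infinity. The learner *attains* the universal rate $r$ on a fiber if each of its hidden laws $Q$ has constants $C,c>0$ with $e_n(Q)\le C\,r(cn)$ for all $n$. A fiber is *uniformly learnable* if some learner has $\sup_Q e_n(Q)\to0$ on it.

## 3 Finite levels are bounded

**Theorem 3.1** (Anonymous, 2027, Theorem 3.3). *For every fiber $\mathcal C$, learner $A$ and rate $r$, one and only one of the following is true.*

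1. *There are $C_0,c_0>0$ with $e_n(Q)\le C_0\,r(c_0n)$ for all $n$ and all $Q\in\mathcal Q$.*
2. *There is a law $Q_*\in\sigma\mathcal Q$ such that, for all $C,c>0$, $e_n(Q_*)>C\,r(cn)$ for infinitely many $n$.*

*In the first case the bound extends to $\sigma\mathcal Q$ with the same constants. Moreover:*

- *(a) $A$ attains $r$ on $\sigma\mathcal C$ iff alternative 1 holds.*
- *(b) If $V(\mathcal C)>0$, alternative 2 holds for all $A$ and $r$.*
- *(c) If $V(\mathcal C)=0$ and $0<\varepsilon_n\to0$, some learner that ignores its sample has $e_n(Q)\le\varepsilon_n$ for all $n$ and all $Q\in\sigma\mathcal Q$.*
- *(d) A mixture-complete fiber admits a universal rate iff it is uniformly learnable.*

*Proof.* The envelopes $\rho_k(n)=2^k\,r(n/2^k)$ increase with $k$, and each tends to zero as $n\to\infty$. Define the *level* of a hidden law by

$$\lambda(Q)=\min\{k\ge1:\ e_n(Q)\le\rho_k(n)\text{ for all }n\},$$

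where $k$ is an integer and $\min\emptyset=\infty$. Every bound $C\,r(cn)$ lies below some envelope, and since $r>0$, finitely many exceptional $n$ can be absorbed into $C$. So alternative 1 says that $\lambda$ is bounded on $\mathcal Q$, and alternative 2 says that $\lambda$ is infinite somewhere on $\sigma\mathcal Q$.

*At most one holds.* If $Q=\sum_jw_jQ_j$, then $R_Q(h)-R_Q(g)\le\sum_jw_jE_{Q_j}(h)$ for all $h,g\in\mathcal H$. Hence $\mathcal E_Q\le\sum_jw_j\mathcal E_{Q_j}$, and taking expectations gives

$$e_n(Q)\le\sup_j e_n(Q_j).\tag{1}$$

The bound in alternative 1 therefore extends to $\sigma\mathcal Q$, which excludes alternative 2.

*At least one holds.* Suppose that $\lambda$ is finite on $\sigma\mathcal Q$ and unbounded on $\mathcal Q$. Choose $Q_j\in\mathcal Q$ with $\lambda(Q_j)>2j$, and put

$$Q=\sum_{j\ge1}2^{-j}Q_j,\qquad k=\lambda(Q),\qquad w=2^{-k}.$$

Write $Q=wQ_k+(1-w)Q'$, where $Q'\in\sigma\mathcal Q$ is the normalized sum of the other terms. In

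$$\Delta=w\,E_{Q_k}(h)+(1-w)\,E_{Q'}(h)-E_Q(h)\tag{2}$$

the risks of $h$ cancel, so $\Delta$ does not depend on $h$. Substituting $h=h_n$ and averaging gives $|\Delta|\le e_n(Q_k)+e_n(Q')+e_n(Q)$, which tends to zero because the three levels are finite. Thus $\Delta=0$, and $E_{Q'}\ge0$ yields $wE_{Q_k}\le E_Q$. Since also $wa\le a$, we have $w\,\mathcal E_{Q_k}\le\mathcal E_Q$. Hence, for all $n$,

$$e_n(Q_k)\le2^k e_n(Q)\le2^k\rho_k(n)\le\rho_{2k}(n),$$

contradicting $\lambda(Q_k)>2k$.

*Consequences.* Attaining $r$ on $\sigma\mathcal C$ means that $\lambda$ is finite on $\sigma\mathcal Q$, which gives (a). The law of $h_n$ competes in the definition of the value, so

$$V(\mathcal C)\le\sup_{Q\in\mathcal Q}e_n(Q)\quad\text{for all }n.\tag{3}$$

A positive value thus excludes alternative 1, which gives (b). For (c), draw $h_n$ from a law whose worst-case expected excess on $\mathcal Q$ is at most $\varepsilon_n$, and apply (1). For (d), a rate on a mixture-complete fiber is uniform by (a). Conversely, a uniform learner forces $V(\mathcal C)=0$ by (3), and (c) applies with $\varepsilon_n=r(n)$. $\square$

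**Locating the witness.** The proof also says where to find $Q_*$. Suppose alternative 1 fails, and form $Q$ as above. If $\lambda(Q)=\infty$, then $Q$ is a witness. Otherwise $e_n$ cannot tend to zero at both $Q_k$ and $Q'$, since that was all the contradiction required of them, so one of these two laws is a witness.

## 4 The same proof for unbounded linear criteria

Anonymous (2027, Proposition D.1) extend their theorem to bounded criteria that are linear in the hidden law. The proof above gives this extension without the bound.

Let $\mathcal S$ be a nonempty measurable space of strategies, in place of $\mathcal H$. For $i=1,\dots,p$ and $Q\in\sigma\mathcal Q$, let $L^i_Q:\mathcal S\to[0,\infty)$ be measurable, with $L^i_Q=\sum_jw_jL^i_{Q_j}$ whenever $Q=\sum_jw_jQ_j$ is a mixture of laws in $\mathcal Q$. Put

$$E^i_Q=L^i_Q-\inf_{\mathcal S}L^i_Q,\qquad \mathcal E_Q=\max_{i\le p}E^i_Q,$$

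and define $e_n$ and $V$ as before. The strong excess is the case $L^1_Q=R^{\rm in}$, $L^2_Q=R_Q$. Taking $p=1$ covers the excess at a fixed OOD proportion and the AUC excess of a ranking.

**Proposition 4.1** (Finiteness suffices). *Theorem 3.1 holds for every such criterion, among learners with $e_n(Q)<\infty$ for all $n$ and all $Q\in\sigma\mathcal Q$.*

*Proof.* The translation into levels needs only that each $e_n(Q)$ is finite. The inequality before (1) gives $E^i_Q\le\sum_jw_jE^i_{Q_j}$ for each $i$, and (1) follows. The argument at (2), applied to each $E^i$, gives $wE^i_{Q_k}\le E^i_Q$, hence $w\,\mathcal E_{Q_k}\le\mathcal E_Q$. The remaining steps do not depend on the form of the criterion. $\square$

**Countable affinity can fail.** The key lemma of the original proof (Anonymous, 2027, Lemma 3.2) assumes that one learner has $e_n(Q_j)\to0$ for every $j$. It concludes that the optimal risk of $Q=\sum_jw_jQ_j$ is the weighted average of the optimal risks, and that $\mathcal E_Q\ge w_j\mathcal E_{Q_j}$. The lemma is correct for bounded losses, but both conclusions fail in the setting of Proposition 4.1.

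Take $\mathcal X=\mathcal S=\{1,2,\dots\}$, $p=1$, $L_Q(m)=2^mQ\{m\}$ and $\mathcal Q=\{\delta_j:j\ge1\}$. Let the learner output $n$ at time $n$. Then $e_n(Q)\le2^n$ for every $Q$, and $e_n(\delta_j)=0$ once $n>j$. Each $\delta_j$ has optimal risk $0$. Yet $Q=\sum_j2^{-j}\delta_j$ has $L_Q\equiv1$, so its optimal risk is $1$ and

$$\mathcal E_Q(j)=0<1=2^{-j}\,\mathcal E_{\delta_j}(j).$$

The proof of Section 3 thus remains valid where that lemma is false. The difference is that it also uses the hypothesis at the remainder $Q'$, whereas the lemma uses it only at the components.

## 5 Discussion

**What remains.** The hard direction now consists of one infinite mixture and one cancellation. The infinite mixture is unavoidable, since the theorem fails for finite mixtures (Anonymous, 2027, Appendix D.3). Some fact beyond convexity is unavoidable too. On probability vectors $q$, the convex functions $f_n(q)=\max\{q_n-\frac12,0\}$ are eventually zero at each $q$, although $\sup_qf_n(q)=\frac12$ for every $n$. The cancellation in (2) supplies that fact.

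**Takeaway.** A rate on a mixture passes to any one of its components, at the price of the reciprocal of that component's weight, provided the learner converges on the component and on the rest. Using this once, at the component indexed by the mixture's own level, proves the theorem.

## Reproducibility statement

Theorem 3.1 and Proposition 4.1 are proved in full from the definitions above. There are no experiments.

## AI use statement

This paper, including its proofs, was written by an AI language model.
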